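\documentclass[a4paper]{revtex4}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}

\newcommand{\tr}{\operatorname{tr}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\id}{\mathrm{id}}
\newcommand{\poly}{\mathrm{poly}}

\begin{document}

\title{Secret Message Transmission over Finite Arbitrarily Varying Quantum
Channels: A Short Proof of the Capacity Theorem}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We give a short proof of the theorem of Boche, Cai, Deppe, and N\"otzel on the
deterministic secrecy capacity of an arbitrarily varying quantum channel with
finitely many channel states and finite-dimensional systems. The capacity is
zero if the channel is symmetrizable, and otherwise it is a regularized
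difference of Holevo quantities. One construction covers the average error
criterion, the maximal error criterion, and the strong code concept. It uses only
textbook inequalities, and no earlier coding theorem or typical subspace. The
proof applies both to arbitrary and to separable input states, provided that the
same class is used throughout the statement. We show by an example that this
proviso is necessary: the theorem fails if code words must be separable while
symmetrizability is tested on entangled states.
\end{abstract}
\maketitle

\section{Introduction}

A message sent through a quantum channel can be attacked in two ways. A jammer
may alter the channel from one use to the next, and an eavesdropper may collect
whatever leaks into the environment. We are concerned with the highest rate at
which a code known to both attackers can withstand them.

Channels with a jammer, or arbitrarily varying channels, go back to \cite{BBT}.
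Ahlswede \cite{Ahl78} proved that their deterministic capacity is either zero or
equal to the randomness assisted one. Symmetrizability decides between the two
cases \cite{Er,CN}. Quantum versions of these results were obtained in
\cite{AB,ABBN,BN}. Channels with an eavesdropper go back to \cite{Wy}, and their
secrecy capacity in the quantum case was found in \cite{De,CWY}.

Boche, Cai, Deppe, and N\"otzel \cite{BCDN} treated both attacks on a finite
family of finite-dimensional quantum channels. Their main theorem gives the
deterministic secrecy capacity under the average and the maximal error criterion.
It holds under the strong code concept, in which the part of the code word that
synchronizes sender and receiver is secret too. The proof reduces the problem to
the coding theorems of three earlier papers \cite{BCDN1,BCDN2,BCDN3} and to
results of \cite{ABBN,BN}.

In this work we prove the theorem directly. We need three known lemmata, and we
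prove each of them in a few lines. The simplification lies in how they are
combined. The jammer's type and a permutation of the channel uses are both left
unknown to the receiver, at a polynomial cost. Error and leakage are estimated
only in expectation, one message at a time. The strong code concept is obtained
by running the construction twice. Section \ref{previous} compares this with
earlier work and names the sources of the tools.

One point in the statement needs care. Read literally, \cite{BCDN} defines codes
with separable code words, but defines symmetrizability with arbitrary states. We
prove the theorem both when separable states are used throughout and when
arbitrary states are used throughout. Example \ref{chsh} shows that the mixed
reading is false.

\section{Preliminaries}

\subsection{Basic Properties and Notations}\label{facts}

All Hilbert spaces are finite-dimensional, all random variables take finitely
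many values, and logarithms are natural. We write $P(\Theta)$ for the set of
distributions on a finite set $\Theta$. The relative entropy is
$D(\rho\|\sigma)=\tr\rho(\log\rho-\log\sigma)$. We regard an ensemble as a random
state $\omega$, with Holevo quantity $\chi(\omega)=\E D(\omega\|\E\omega)$. The
proof of the theorem uses the following standard facts.

\begin{enumerate}
\item On positive definite operators, $\log$ is operator monotone and operator
concave, and $t\mapsto t^{-s}$ is operator decreasing for $0<s\le1$. The
derivative of $\log$ at $S$ in the direction $Y$ is
$\int_0^\infty(S+t)^{-1}Y(S+t)^{-1}dt$ \cite{Bh}. Also, $(1+t)^s\le1+t^s$ gives
\begin{equation}\label{scalar}
\log(1+t)\le t^s/s\qquad(t\ge0,\ 0<s\le1).
\end{equation}
\item The relative entropy is jointly convex and additive on tensor products. If
$\rho\le c\,\sigma$, then $D(\rho\|\sigma)\le\log c$. For every state $\Xi$ we have
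$\chi(\omega)\le\E D(\omega\|\Xi)$ \cite{Wi}.
\item If $J$ equiprobable states can be identified with average error at most
$\epsilon$, their Holevo quantity is at least $(1-\epsilon)\log J-\log2$
(the inequalities of Holevo and Fano \cite{Wi}).
\item The set $\mathcal T_n$ of types (empirical distributions) of sequences in
$\Theta^n$ has at most $(n+1)^{|\Theta|}$ elements. For $q\in\mathcal T_n$, the
uniform distribution on the sequences of type $q$ is pointwise at most
$(n+1)^{|\Theta|}q^{\otimes n}$ \cite{CT}.
\item The mean of $K$ i.i.d.\ variables with values in $[0,c]$ exceeds its
expectation by $t>0$ with probability at most $e^{-2Kt^2/c^2}$ \cite{Ho}.
\end{enumerate}

\subsection{Problem Definition and Code Concepts}

An arbitrarily varying quantum channel (AVQC) is a finite family
$\mathfrak I=\{N_\theta:\theta\in\Theta\}$ of quantum channels from
$H^{\mathfrak P}$ to $H^{\mathfrak Q}$. The eavesdropper receives the output of
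the channel $V_\theta$ to the environment of a Stinespring dilation of
$N_\theta$. We put $N_{\theta^n}=N_{\theta_1}\otimes\cdots\otimes N_{\theta_n}$,
and likewise for $V$. For $\tau\in P(\Theta^n)$ we put
$N_\tau=\sum_{\theta^n}\tau(\theta^n)N_{\theta^n}$.

We fix one of two meanings of the word \emph{admissible}: either all states on
$(H^{\mathfrak P})^{\otimes n}$ are admissible, or only the separable ones, that
is, the mixtures of $n$-fold product states. The latter are exactly the code
words $F^n(E(\cdot|j))$ of \cite{BCDN}. We use only that admissible states are
closed under mixtures, tensor products, and permutations of the channel uses.

\begin{definition}
$\mathfrak I$ is \emph{$L$-symmetrizable} if for all admissible states
$\rho,\rho'$ of length $L$ there are $\tau,\tau'\in P(\Theta^L)$ with
$N_{\tau'}(\rho)=N_\tau(\rho')$.
\end{definition}

\begin{definition}\label{code}
An $(n,J)$ \emph{code} consists of admissible states $\rho_1,\dots,\rho_J$ of
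length $n$ and a POVM $D_1,\dots,D_J$ on $(H^{\mathfrak Q})^{\otimes n}$. Let
\[e_j(\theta^n)=\tr\bigl[N_{\theta^n}(\rho_j)(\id-D_j)\bigr].\]
The \emph{average error} is $\max_{\theta^n}\frac1J\sum_je_j(\theta^n)$, and the
\emph{maximal error} is $\max_{\theta^n,j}e_j(\theta^n)$. The \emph{leakage} is
$\max_{\theta^n}\chi(V_{\theta^n}(\rho_j))$ with $j$ uniformly distributed.

A rate $R$ is \emph{achievable} if there are $(n,J_n)$ codes for all large $n$
such that $\liminf\frac1n\log J_n\ge R$ and both error and leakage tend to zero.
The supremum of these rates is $C_s(\mathfrak I)$ for the average error and
$C_{s,max}(\mathfrak I)$ for the maximal error.
\end{definition}

\begin{definition}\label{strong}
Let $(\alpha_i,G_i)_{i\le K}$ be a code, called the first part, and let
$(\rho^i_j,D^i_j)_{j\le J}$ be an $(n,J)$ code for each $i$. They define the
\emph{two-part code}
\begin{equation}\label{twopart}
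\rho_j=\frac1K\sum_i\alpha_i\otimes\rho^i_j,\qquad
D_j=\sum_iG_i\otimes D^i_j .
\end{equation}
A sequence of two-part codes satisfies the \emph{strong code concept} if average
error and leakage also tend to zero for the codes
$(\alpha_i\otimes\rho^i_j,\,G_i\otimes D^i_j)_{i,j}$, whose messages are the pairs
$(i,j)$.
\end{definition}

The definition of the strong code concept in \cite{BCDN} asks that the first part
be secure, and the proof there bounds the leakage about the pair $(i,j)$. We have
adopted the second requirement, which implies the first.

Finally, let
\begin{equation}\label{formula}
\mathfrak C(\mathfrak I)=\limsup_{k\to\infty}\frac1k\sup_\phi
\Bigl(\min_{q\in P(\Theta)}\chi\bigl(N_q^{\otimes k}(\phi)\bigr)
-\max_{\theta^k\in\Theta^k}\chi\bigl(V_{\theta^k}(\phi)\bigr)\Bigr),
\end{equation}
where $\phi$ ranges over the random admissible states of length $k$.

\section{Main Result}

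\begin{theorem}[cf.\ the two theorems in Section III of \cite{BCDN}]\label{main}
Let $\mathfrak I$ be an AVQC with finite $\Theta$ and finite-dimensional systems,
and fix either class of admissible states.
\begin{enumerate}
\item[1)] If $\mathfrak I$ is not $L$-symmetrizable for some $L$, then
\[C_s(\mathfrak I)=C_{s,max}(\mathfrak I)=\mathfrak C(\mathfrak I),\]
and this remains true if the codes must satisfy the strong code concept.
\item[2)] If $\mathfrak I$ is $L$-symmetrizable for all $L$, then
$C_s(\mathfrak I)=C_{s,max}(\mathfrak I)=0$.
\end{enumerate}
\end{theorem}

\begin{remark}
The proof uses no relation between $N_\theta$ and $V_\theta$. It therefore applies
to any finite family of pairs $(N_\theta,V_\theta)$ of finite-dimensional channels
with a common input.
\end{remark}

\section{Characterization of the Secrecy Capacity}

\subsection{Previous Works and Three Lemmata}\label{previous}

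The route taken in \cite{BCDN} is as follows. In \cite{BCDN2}, typical subspaces
and a covering lemma give a coding theorem for channels that are compound towards
the receiver and arbitrarily varying towards the eavesdropper. Robustification
turns this into a randomness assisted code, and \cite{BCDN1} reduces the
randomness. To make the first part secure, \cite{BCDN3} proves another coding
theorem, for wiretap channels with a classical legal link. Finally, \cite{BCDN}
lifts these results to quantum inputs, with one auxiliary construction for each
error criterion.

We know of no later proof of the theorem. Without secrecy, a short proof of the
dichotomy is given in \cite{BDNW}, starting from the compound channel coding
theorem, and a minimax approach to jammers is given in \cite{CYB}.

We keep Ahlswede's random permutations \cite{Ahl86}, and his sampling argument and
two-part codes \cite{Ahl78}, including their use for the maximal error. We also
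keep the random binning of \cite{Wy,De,CWY} and the separation of convex hulls of
\cite{KW,ABBN}. That symmetrizability of pairs suffices for the average error is
known from \cite{BN}. All the intermediate coding theorems are replaced by the
three lemmata below.

The first is the decoder of Beigi and Tomamichel \cite{BT}, whose bound is
better by the factor $s$. The bound improves when $Y_w$ is enlarged, as long as
$M$ stays under control. This has been used for universal decoding of memoryless
channels \cite{MHH,WHMC}. We will take for $Y_w$ a sum with one term for each
possibility that the receiver has to allow for.

\begin{lemma}\label{decoder}
Let $(X_w)$ be finitely many independent random variables, and let $Y_w$ be a
positive definite operator depending only on $X_w$. Suppose that $S=\sum_wY_w$
satisfies $\E S\le M\,\id$. Then $D_w=\int_0^\infty(S+t)^{-1}Y_w(S+t)^{-1}dt$ is a
POVM, and for $0<s\le1$,
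\[\E[\id-D_w\mid X_w]\le s^{-1}M^sY_w^{-s}.\]
\end{lemma}

\begin{proof}
Clearly $D_w\ge0$ and $\sum_wD_w=\int_0^\infty S(S+t)^{-2}dt=\id$. The concave
function $\log$ lies below its tangent at $S$, so $\log Y_w\le\log S+D_w-\id$.
Since $\E[S\mid X_w]\le Y_w+M\,\id$, concavity and monotonicity give
\[\E[\id-D_w\mid X_w]\le\log(Y_w+M\,\id)-\log Y_w=\log(\id+MY_w^{-1}).\]
Now apply (\ref{scalar}).
\end{proof}

For a random state $\omega$ with mean $\sigma$ we work on the support of $\sigma$
and define
\[f_s(\omega)=\E\tr\bigl[\omega\,\sigma^{s/2}\omega^{-s}\sigma^{s/2}\bigr],\qquad
g_s(\omega)=\E\tr\bigl[\omega^{1+s}\sigma^{-s}\bigr],\]
the first only when all values of $\omega$ are positive definite. Both are
multiplicative on tensor products of independent random states. Differentiation
at $s=0$ gives
\begin{equation}\label{taylor}
f_s(\omega)=1-s\chi(\omega)+O(s^2),\qquad g_s(\omega)=1+s\chi(\omega)+O(s^2).
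\end{equation}
Part 1) of the next lemma is the pinching estimate of Ogawa and Hayashi \cite{OH}.
Part 2) is Hayashi's resolvability bound \cite[Lemma 4]{Ha}.

\begin{lemma}\label{pinching}
Let $\sigma=\E\omega$ have $v$ distinct eigenvalues on its support, and let
$0<s\le1$.
\begin{enumerate}
\item[1)] If all values of $\omega$ are positive definite, there is a positive
definite operator $\Gamma$, depending on the value of $\omega$, with
$\E\Gamma=\id$ and $\E\tr[\omega\Gamma^{-s}]\le v^sf_s(\omega)$.
\item[2)] The average $\hat\omega$ of $B$ independent copies of $\omega$ satisfies
$\E D(\hat\omega\|\sigma)\le s^{-1}(v/B)^sg_s(\omega)$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let the unitary $W$ act on the eigenspaces of $\sigma$ by the $v$ distinct $v$-th
roots of unity. Then $\omega'=\frac1v\sum_{h=0}^{v-1}W^h\omega W^{-h}$ is the block
diagonal part of $\omega$. It commutes with $\sigma$, has mean $\sigma$, and
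satisfies $\omega\le v\omega'$. Put $\Gamma=\sigma^{-1}\omega'$, so that
$\E\Gamma=\id$. Part 1) follows from
\[\Gamma^{-s}=\sigma^{s/2}(\omega')^{-s}\sigma^{s/2}
\le v^s\sigma^{s/2}\omega^{-s}\sigma^{s/2}.\]

For 2), let $\omega$ be the first of the $B$ copies. Given $\omega$, the positive
definite operator $\hat\omega+\sigma/B$ has mean
$\sigma+\omega/B\le\sigma(\id+v\Gamma/B)$. By monotonicity of $\log$ and symmetry
among the copies, and then by concavity,
\[\E D(\hat\omega\|\sigma)
\le\E\tr\omega\bigl[\log(\hat\omega+\sigma/B)-\log\sigma\bigr]
\le\E\tr\omega\log(\id+v\Gamma/B)\le s^{-1}(v/B)^s\,\E\tr[\omega\Gamma^s].\]
In a common eigenbasis $\{|e\rangle\}$ of $\sigma$ and $\omega'$ we have
$\langle e|\omega'|e\rangle=\langle e|\omega|e\rangle$. Jensen's inequality thus
gives
\[\tr[\omega\Gamma^s]=\sum_e\langle e|\omega|e\rangle^{1+s}\langle e|\sigma|e\rangle^{-s}
\le\tr[\omega^{1+s}\sigma^{-s}].\qedhere\]
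\end{proof}

The third lemma is Ahlswede's elimination argument \cite{Ahl78}.

\begin{lemma}\label{sampling}
Fix $c>0$, let $n$ be sufficiently large, and let $K=n^4$. Consider at most
$e^{cn}$ functions of a random variable $\gamma$, with values in $[0,cn]$. There
are values $\gamma_1,\dots,\gamma_K$ of $\gamma$ such that each of these functions
$F$ satisfies $\frac1K\sum_iF(\gamma_i)\le\E F(\gamma)+n^{-1/4}$.
\end{lemma}

\begin{proof}
By Hoeffding's inequality, independent samples fail with probability at most
$e^{cn}e^{-2n^{3/2}/c^2}<1$.
\end{proof}

\subsection{Proof of the Main Result}

We first construct the second part of the code. Symmetrizability plays no role
here.

\begin{lemma}\label{family}
Let $0<R<\mathfrak C(\mathfrak I)$. There is a $k$ with the following property.
For all large multiples $n$ of $k$ there are states $\Xi_{\theta^n}$ and $K=n^4$
codes $(\rho^i_j,D^i_j)_j$ of length $n$ with $J=\lceil e^{nR}\rceil$ messages such
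that, uniformly in $j$ and $\theta^n$,
\begin{equation}\label{goal}
\frac1K\sum_{i=1}^Ke^i_j(\theta^n)\to0,\qquad
\frac1K\sum_{i=1}^KD\bigl(V_{\theta^n}(\rho^i_j)\,\big\|\,\Xi_{\theta^n}\bigr)\to0 .
\end{equation}
Here $e^i_j$ is the error of message $j$ in code $i$.
\end{lemma}

\begin{proof}
\textit{a) Choice of parameters.}
By (\ref{formula}) there are $k$, admissible states $\phi_u$ of length $k$, a
random label $U$, and numbers $b$ and $a=b+kR$ with
\begin{equation}\label{ab}
\max_{\theta^k}\chi\bigl(V_{\theta^k}(\phi_U)\bigr)<b<a<
\min_q\chi\bigl(N_q^{\otimes k}(\phi_U)\bigr).
\end{equation}
As part of the decoding, the receiver may replace each output letter by the
maximally mixed state with a small probability $\lambda>0$. By uniform continuity
of the entropy this preserves (\ref{ab}). Absorbing this noise into $N_\theta$ and
leaving $V_\theta$ unchanged, we may assume that
$N_q^{\otimes k}(\phi_u)\ge(\lambda/\dim H^{\mathfrak Q})^k\,\id$ for all $q$ and
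$u$. The remainder in (\ref{taylor}) is then uniform in $q$. Hence there are
$s\in(0,1]$ and $\kappa<1$ such that for all $q$ and $\theta^k$,
\[f_s\bigl(N_q^{\otimes k}(\phi_U)\bigr)\le\kappa e^{-sa},\qquad
g_s\bigl(V_{\theta^k}(\phi_U)\bigr)\le\kappa e^{sb}.\]

Let $n=km$ and $B=\lceil e^{mb}\rceil$. Let $X=(U_1,\dots,U_m)$ consist of
independent copies of $U$, and put
$\phi_X=\phi_{U_1}\otimes\cdots\otimes\phi_{U_m}$. We write $\poly(n)$ for
polynomial bounds that depend only on the channel and the parameters fixed above.

Both $N_q^{\otimes n}(\phi_X)$ and $V_{\theta^n}(\phi_X)$ are tensor products of $m$
independent random states. The eigenvalues of the mean of either are products of
$m$ numbers from a list of bounded length, so at most $\poly(n)$ of them are
distinct. Lemma \ref{pinching} therefore gives operators $\Gamma_{q,x}>0$ with
$\E\Gamma_{q,X}=\id$ and
\begin{equation}\label{bob}
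\E\tr\bigl[N_q^{\otimes n}(\phi_X)\Gamma_{q,X}^{-s}\bigr]
\le\poly(n)\,\kappa^me^{-sma}.
\end{equation}
For independent copies $X_1,\dots,X_B$ of $X$ and every $\theta^n$, it also gives
\begin{equation}\label{eve}
\E D\Bigl(\frac1B\sum_lV_{\theta^n}(\phi_{X_l})\,\Big\|\,\E V_{\theta^n}(\phi_X)\Bigr)
\le\poly(n)\,\kappa^m .
\end{equation}

\textit{b) A short list of permutations.}
For a permutation $\pi$ of the $n$ channel uses, let $A^\pi$ be the operator $A$
with its $t$-th tensor factor moved to position $\pi(t)$ for each $t$. Then
\begin{equation}\label{cov}
N_{\theta^n}(A^\pi)=\bigl(N_{\theta^n\circ\pi}(A)\bigr)^\pi,\qquad
V_{\theta^n}(A^\pi)=\bigl(V_{\theta^n\circ\pi}(A)\bigr)^\pi .
\end{equation}
Put $M=JBK|\mathcal T_n|\le\poly(n)\,e^{ma}$. For $\theta^n$ of type $q$ define
\[h(\theta^n,\pi)
=s^{-1}M^s\,\E\tr\bigl[N_{\theta^n}(\phi_X^\pi)(\Gamma_{q,X}^\pi)^{-s}\bigr]
=s^{-1}M^s\,\E\tr\bigl[N_{\theta^n\circ\pi}(\phi_X)\Gamma_{q,X}^{-s}\bigr]\ge0 .\]
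For a uniformly random $\pi$, the sequence $\theta^n\circ\pi$ is uniform among those
of type $q$, so its distribution is at most $(n+1)^{|\Theta|}q^{\otimes n}$. By
(\ref{bob}), the mean of $h(\theta^n,\pi)$ is at most $\poly(n)\kappa^m$. Lemma
\ref{sampling} now yields permutations $\pi_1,\dots,\pi_K$ with
\begin{equation}\label{perm}
\max_{\theta^n}\frac1K\sum_{r=1}^K\min\{1,h(\theta^n,\pi_r)\}\to0 .
\end{equation}

\textit{c) The random code.}
Draw a codebook of independent copies $X_{jl}$ of $X$, for $j\le J$ and $l\le B$,
and put
\[\rho_j=\frac1{BK}\sum_{l,r}\phi_{X_{jl}}^{\pi_r},\qquad
Y_{jl}=\sum_{q\in\mathcal T_n}\sum_{r}\Gamma_{q,X_{jl}}^{\pi_r},\qquad
\Xi_{\theta^n}=\frac1K\sum_r\E V_{\theta^n}(\phi_X^{\pi_r}).\]
We have $\E\sum_{j,l}Y_{jl}=M\,\id$. Let $(D_{jl})$ be the POVM of Lemma
\ref{decoder}, and let $D_j=\sum_lD_{jl}$.

Fix $j$ and a sequence $\theta^n$ of type $q$. For each $r$ we have
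$Y_{jl}\ge\Gamma_{q,X_{jl}}^{\pi_r}$, and so
$Y_{jl}^{-s}\le(\Gamma_{q,X_{jl}}^{\pi_r})^{-s}$. By Lemma \ref{decoder} and
(\ref{perm}),
\[\E e_j(\theta^n)\le\frac1{BK}\sum_{l,r}
\E\tr\bigl[N_{\theta^n}(\phi_{X_{jl}}^{\pi_r})(\id-D_{jl})\bigr]
\le\frac1K\sum_r\min\{1,h(\theta^n,\pi_r)\}\to0 .\]
For the eavesdropper we apply joint convexity to the average over $r$. Then
(\ref{cov}), and (\ref{eve}) for the sequences $\theta^n\circ\pi_r$, give
\[\E D\bigl(V_{\theta^n}(\rho_j)\,\big\|\,\Xi_{\theta^n}\bigr)\le\poly(n)\,\kappa^m .\]

\textit{d) A short list of codebooks.}
Let $p$ be the least positive probability of a value of $U$. Every value of
$\phi_X$ is at most $p^{-m}\E\phi_X$. Hence
$V_{\theta^n}(\rho_j)\le p^{-m}\Xi_{\theta^n}$, and
$D(V_{\theta^n}(\rho_j)\|\Xi_{\theta^n})\le m\log(1/p)$ for every codebook. Lemma
\ref{sampling} thus applies to the $2J|\Theta|^n$ functions $e_j(\theta^n)$ and
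$D(V_{\theta^n}(\rho_j)\|\Xi_{\theta^n})$ of the codebook. It yields $K$ codebooks
that satisfy (\ref{goal}).
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
Clearly $C_{s,max}\le C_s$. It suffices to bound $C_s$ from above, and to construct
codes with small maximal error that satisfy the strong code concept.

\textit{i) Proof of 2).}
Take an $(n,J)$ code with $J\ge2$ and average error $\epsilon$. Split the messages
into two classes of at least $J/3$ elements each. Let $\rho$ and $\rho'$ be the
average code words of the classes, and let $G$ be the sum of the $D_j$ in the first
class. For all $\tau,\tau'\in P(\Theta^n)$,
\[\tr[N_{\tau'}(\rho)G]\ge1-3\epsilon,\qquad\tr[N_\tau(\rho')G]\le3\epsilon .\]
Thus $n$-symmetrizability forces $\epsilon\ge1/6$.

\textit{ii) Converse for 1).}
Take an $(n,J)$ code with average error $\epsilon$ and leakage $\zeta$. Since
$N_q^{\otimes n}$ is a mixture of the $N_{\theta^n}$, the average error on it is at
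most $\epsilon$. For uniform $j$, the inequalities of Holevo and Fano give
\[\min_q\chi\bigl(N_q^{\otimes n}(\rho_j)\bigr)
-\max_{\theta^n}\chi\bigl(V_{\theta^n}(\rho_j)\bigr)
\ge(1-\epsilon)\log J-\log2-\zeta .\]
Dividing by $n$ shows that $C_s(\mathfrak I)\le\mathfrak C(\mathfrak I)$.

\textit{iii) Two-part codes.}
We may assume $\mathfrak C(\mathfrak I)>0$. Fix $0<R<\mathfrak C(\mathfrak I)$. Call
a sequence of codes \emph{good} if the maximal error tends to zero and
$\max_{j,\theta^n}D(V_{\theta^n}(\rho_j)\|\Xi'_{\theta^n})\to0$ for some states
$\Xi'_{\theta^n}$. Good codes have vanishing leakage. They stay good if we discard
messages, adding the unused decoder operators to a remaining one. They also stay
good if we pad the code words with a fixed product state.

Take any first parts $(\alpha_i,G_i)_{i\le K}$ of length $o(n)$ with vanishing
maximal error, and combine them with the codes of Lemma \ref{family} as in
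(\ref{twopart}). We claim that the result is good. Write a state sequence as
$(\vartheta,\theta^n)$ according to the two parts. We have
\begin{equation}\label{union}
\id-D_j\le\id-G_i\otimes D^i_j\le(\id-G_i)\otimes\id+\id\otimes(\id-D^i_j),
\end{equation}
so the maximal error vanishes by (\ref{goal}). With
$\bar\alpha=\frac1K\sum_i\alpha_i$, joint convexity and additivity give
\[D\bigl(V_{(\vartheta,\theta^n)}(\rho_j)\,\big\|\,V_\vartheta(\bar\alpha)\otimes\Xi_{\theta^n}\bigr)
\le\frac1K\sum_iD\bigl(V_{\theta^n}(\rho^i_j)\,\big\|\,\Xi_{\theta^n}\bigr)\to0 .\]
This proves the claim. Padding then gives good codes of every large length, with
rate tending to $R$.

\textit{iv) A public first part.}
Since $\mathfrak I$ is not $L$-symmetrizable, there are admissible states
$\beta_+,\beta_-$ of length $L$ for which the compact convex sets
$\{N_\tau(\beta_\pm):\tau\in P(\Theta^L)\}$ are disjoint. Separating them by a
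hyperplane, we find a Hermitian operator $A$ with
$\pm\tr[N_{\theta^L}(\beta_\pm)A]\ge1$ for all $\theta^L$.

To send a sign $\pm$, send $\lceil\sqrt n\rceil$ copies of $\beta_\pm$. The receiver
measures $A$ on each copy and takes the sign of the sum. For each state sequence
the outcomes are independent, so by Chebyshev's inequality the error is at most
$\|A\|^2/\sqrt n$. Sending the $O(\log n)$ binary digits of $i$ in this way gives a
first part of length $O(\sqrt n\log n)$ and maximal error $O(\log n/\sqrt n)$. By
iii), there are good codes of every large length with rate tending to $R$. Hence
$C_{s,max}(\mathfrak I)\ge\mathfrak C(\mathfrak I)$.

\textit{v) A secure first part.}
The good code of length $\lceil\sqrt n\rceil$ from iv) has more than $K=n^4$
messages when $n$ is large. Keep $K$ of them, and use this code as the first part in
iii). We again obtain good codes with rate tending to $R$. By (\ref{union}), the
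pair $(i,j)$ is decoded with vanishing average error. Comparing with
$\Xi'_\vartheta\otimes\Xi_{\theta^n}$, we bound the eavesdropper's Holevo quantity
for the pair by
\[\frac1K\sum_iD\bigl(V_\vartheta(\alpha_i)\,\big\|\,\Xi'_\vartheta\bigr)
+\frac1{KJ}\sum_{i,j}D\bigl(V_{\theta^n}(\rho^i_j)\,\big\|\,\Xi_{\theta^n}\bigr),\]
which tends to zero uniformly in $(\vartheta,\theta^n)$. Thus the strong code
concept is satisfied.
\end{proof}

\begin{remark}
In \cite{BCDN} the index $i$ selects a permutation. For $k>1$ the state $\E\phi_X$
need not be permutation invariant, so the second part could reveal such an index.
In our code $i$ selects only the codebook, and the permutation is never announced.
For this reason $\Xi_{\theta^n}$ does not depend on $i$.
\end{remark}

\section{Further Notes}

The two notes below concern the statement of Theorem \ref{main} and are not used in
its proof. Both rely on the following AVQC from \cite{BCDN}. For $c\in\{0,1\}$ and
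$\varepsilon=\pm1$, let $W_{c,\varepsilon}$ be the channel given by the isometry
$|y\rangle\mapsto\varepsilon^y|y+c\rangle$ from $\mathbb C^2$ to $\mathbb C^3$.

The environment of an isometry learns nothing. For every distribution of
$(c,\varepsilon)$ the inputs $|0\rangle$ and $|1\rangle$ give different outputs, so
by compactness their Holevo quantity is bounded away from zero. Now tensor this
family with any AVQC, fix the input of the new factor, and use i.i.d.\ uniform $y$
in (\ref{formula}). This shows that every such product has $\mathfrak C>0$, for both
classes of admissible states.

\subsection{Separable and Entangled Inputs}

\begin{example}\label{chsh}
We construct an AVQC with $\mathfrak C>0$ that is $L$-symmetrizable on separable
states for all $L$, but is not $2$-symmetrizable on arbitrary states. By Theorem
\ref{main}, its secrecy capacity is zero with separable code words and positive
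with entangled ones. In particular, statement 1) is false if code words are
separable and symmetrizability is tested on arbitrary states.

\textit{i) The channel.}
Let $P_0$ be the identity on a qubit, and let $P_1,P_2$ be the Pauli operators
$\sigma_x,\sigma_z$. For $t=(t_1,t_2)\in\{\pm1\}^2$ put $t_0=1$. The channel $M_t$
draws $(\mu,\nu)\in\{0,1,2\}^2$ uniformly and measures $P_\mu$. It outputs the
unordered pair $\{\mu,\nu\}$ and one sign, the measurement result times $t_\nu$. Our
AVQC consists of the channels $N_{t,c,\varepsilon}=M_t\otimes W_{c,\varepsilon}$.

For a state $\rho$ of $L$ qubits and a distribution $\tau$ of
$(t^{(1)},\dots,t^{(L)})$, define the polynomials
\[\Phi_\rho=\tr\Bigl[\rho\bigotimes_{l=1}^L\sum_\mu\xi_{l,\mu}P_\mu\Bigr],\qquad
\Psi_\tau=\E_\tau\prod_{l=1}^L\sum_\nu\xi_{l,\nu}t^{(l)}_\nu .\]
Consider the product of the $L$ output signs, times the indicator that the output
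pairs are $\{\mu_l,\nu_l\}$. Its expectation is $9^{-L}$ times the coefficient of
$\prod_l\xi_{l,\mu_l}\xi_{l,\nu_l}$ in $\Phi_\rho\Psi_\tau$. Thus $M_\tau(\rho)$
determines $\Phi_\rho\Psi_\tau$, and for $L=1$ the converse holds too.

\textit{ii) Symmetrizability on separable states.}
For a qubit state $\rho$ choose $\tau(\rho)$ with $\E t_\nu=\tr[\rho P_\nu]$. Then
$\Psi_{\tau(\rho)}=\Phi_\rho$, so $M_{\tau(\rho')}(\rho)=M_{\tau(\rho)}(\rho')$. For a
state $\rho$ of both input qubits write $\langle y|\rho|y\rangle=p_y\rho_y$, where
$|y\rangle$ refers to the second qubit and $\rho_y$ is a state of the first. Let the
strategy $\hat\tau(\rho)$ draw $c$ from $p$, then $t$ from $\tau(\rho_c)$, and
$\varepsilon$ independently and uniformly. The random $\varepsilon$ dephases the
second qubit, so
\[N_{\hat\tau(\rho')}(\rho)
=\sum_{y,c}p_yp'_c\,M_{\tau(\rho'_c)}(\rho_y)\otimes|y+c\rangle\langle y+c| .\]
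This is symmetric in $\rho$ and $\rho'$. For a mixture of product states of length
$L$, use the same mixture of products of these strategies. The symmetry persists by
bilinearity.

\textit{iii) Failure of $2$-symmetrizability.}
Fix the inputs of the two $W$ factors and discard their outputs. Write
$\xi_\mu,\eta_\mu$ for $\xi_{1,\mu},\xi_{2,\mu}$. On the two remaining qubits let
$\rho'$ be maximally mixed, so that $\Phi_{\rho'}=\xi_0\eta_0$. Let $\rho$ be a
maximally entangled state with the CHSH correlations \cite{CHSH}
\[\Phi_\rho=\xi_0\eta_0+(\xi_1\eta_1+\xi_1\eta_2+\xi_2\eta_1-\xi_2\eta_2)/\sqrt2 .\]
Suppose $M_{\tau'}(\rho)=M_\tau(\rho')$. Then
$\Phi_\rho\Psi_{\tau'}=\xi_0\eta_0\Psi_\tau$. Neither $\xi_0$ nor $\eta_0$ divides
$\Phi_\rho$, so both divide the bilinear form $\Psi_{\tau'}$, whose coefficient at
$\xi_0\eta_0$ is $1$. Hence $\Psi_{\tau'}=\xi_0\eta_0$ and $\Psi_\tau=\Phi_\rho$. It
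follows that
\[\E_\tau\bigl[t^{(1)}_1(t^{(2)}_1+t^{(2)}_2)+t^{(1)}_2(t^{(2)}_1-t^{(2)}_2)\bigr]=2\sqrt2 .\]
This is impossible, since the bracket equals $\pm2$.
\end{example}

\subsection{The Scope of the Strong Code Concept}

The secure first part in step v) is itself built with a public index. That index is
one of the random choices of its encoder and is independent of $(i,j)$. Definition
\ref{strong} allows such choices to leak. One cannot require in general that the
eavesdropper learn nothing that would help the jammer.

To see this, let $\Delta$ measure a qubit in the standard basis, and consider
$\{\Delta\otimes W_{c,\varepsilon}\}$. This AVQC is not $1$-symmetrizable and has
$\mathfrak C>0$. The eavesdropper holds a copy of the output $z$ of
$\Delta^{\otimes n}$. By Pinsker's inequality, any codes with $J\ge2$ and vanishing
leakage have two messages whose distributions of $z$ are $o(1)$ apart in total
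variation. Suppose the jammer were told $z$ and which of these two messages is sent.
He could choose $\varepsilon^n$ uniformly, and draw $c^n$ from the distribution of
$y^n$ given $z$ under the other message. The two outputs would then agree given $z$,
and the maximal error would be at least $1/2-o(1)$. So all secrecy codes for this
channel with vanishing maximal error rely on randomness that the eavesdropper sees
and the jammer does not.

\end{document}
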